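# Quenched Complexity and Connectivity of Energy Barriers in the Spherical p-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the typical number of stationary points that surround a local minimum of the pure spherical $p$-spin model. Ros, Biroli and Cammarota predicted this number with the replica method. We prove their formula for every $p\ge3$, at all overlaps and at all energies below the threshold, and we give the boundary between minima and index-one saddles in closed form. We then show that all but an exponentially small fraction of these saddles are connected to the reference minimum by a path of strictly lower energy. As a consequence, for every $p$, a typical minimum of any depth has exponentially many connected barriers strictly below the threshold.

---

A glassy system at low temperature spends long times near local minima of its energy and leaves them through saddles. To understand this motion one needs to know how many saddles surround a minimum, how high they are, and whether they can be reached from it.

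For the spherical $p$-spin model, the total number of stationary points is under rigorous control. Its mean was computed in [2], and second-moment arguments show that the mean is typical [3–5]. A truncated second moment locates the ground states of mixed models with one-step replica symmetry breaking [6].

Much less is proved about the neighborhood of a given minimum. After the annealed computation of [7], Ros, Biroli and Cammarota [1] obtained the quenched complexity at fixed overlap from a minimum, using the replica trick and an ansatz for the overlap matrix. Their analysis has been extended, at the same level of rigor, to rare saddles [8], mixed models [9] and triplets of points [10]. The annealed upper bound is essentially the two-point estimate of [3], but we know of no matching lower bound in the literature.

In [1], a saddle is called a barrier when its unstable direction has a component along the direction of the minimum. This is a local criterion. Evidence for an actual connection comes from dynamical mean-field equations and their numerical solution [11], while interpolating paths were studied for $p=3$ in [12].

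In this work we prove the lower bound for all $p$, and we replace the local criterion by a global one.

The energy density is $\epsilon[\sigma]=-H(\sigma)/\sqrt2$, where
$$H(\sigma)=\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
$\sigma$ lies on the unit sphere of $\mathbb R^N$, and the couplings are independent $N(0,1/N)$ variables. We write $\epsilon_{\rm gs}$ for the limiting ground-state energy and $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$ for the threshold.

For a local minimum $\sigma^0$, let $\mathcal N_{\sigma^0}(W)$ be the number of stationary points $\sigma$ with $(\epsilon[\sigma],\sigma\cdot\sigma^0)\in W$. We call $\sigma$ a **barrier of $\sigma^0$** if it is a nondegenerate saddle of index one, and there is a continuous path from $\sigma$ to $\sigma^0$ whose energy, after the initial point, is strictly below $\epsilon[\sigma]$.

For $\epsilon<\epsilon_{\rm th}$, define $u>2$ and $Z\in(0,1)$ by
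$$u=2\epsilon/\epsilon_{\rm th}=Z+1/Z,$$
and define $u_0,Z_0$ from $\epsilon_0$ in the same way. With $r=1-q^2$ and $P=q^{2p-2}$, the function found in [1] can be written as
$$\Sigma(\epsilon,q|\epsilon_0)=\frac12\log\frac{(p-1)r}{1-P}+\frac{1+Z^2}{2}-\log Z-\mathcal Q,\tag{1}$$
$$\mathcal Q=\frac{[q^2-P(1-pr+p(p-1)r^2)](\epsilon^2+\epsilon_0^2)-2q^p[q^2-P(1-pr)]\epsilon\epsilon_0}{q^2(1-P)^2-(p-1)^2r^2P}-\epsilon_0^2 .$$
At $q=0$ it extends continuously to the unconstrained complexity $\Sigma_0(\epsilon)$. We also set
$$\theta(q)=\frac{1-P}{(p-1)rq^{p-2}}=\frac1{p-1}\sum_{i=0}^{p-2}q^{2i-p+2},\tag{2}$$
which decreases strictly from $\infty$ to $1$ on $(0,1)$.

**Theorem.** *Let $p\ge3$, $\epsilon_0\in[\epsilon_{\rm gs},\epsilon_{\rm th})$ and $\delta_0>0$. Let $W$ be a nonempty open set with compact closure in $(-\infty,\epsilon_{\rm th})\times(-1,1)$, and put $\Sigma_W=\sup_W\Sigma(\cdot,\cdot|\epsilon_0)$. There is $c>0$ such that, for all small $\eta>0$ and with probability tending to one, all but a fraction $e^{-cN}$ of the local minima $\sigma^0$ with $|\epsilon[\sigma^0]-\epsilon_0|\le\eta$ have the following properties.*

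*(i) If $\Sigma_W<0$, then $\mathcal N_{\sigma^0}(W)=0$. If $\Sigma_W>0$, then $|N^{-1}\log\mathcal N_{\sigma^0}(W)-\Sigma_W|\le\delta_0$.*

*(ii) If $\Sigma_W>0$ and $\overline W\subset\{q>0,\ \theta(q)Z_0<Z\}$, then all but a fraction $e^{-cN}$ of the points counted are barriers of $\sigma^0$.*

*(iii) If $\Sigma_W>0$ and $\overline W\subset\{q>0,\ \theta(q)Z_0>Z\}$, then all but a fraction $e^{-cN}$ of them are local minima.*

*If $\epsilon_0=\epsilon_{\rm gs}$, there are no exceptional minima $\sigma^0$. In particular, the conclusions hold for the ground state.*

The region in (ii) was located numerically in [1] for $p=3$. It is in fact never empty.

**Corollary.** *For every $p\ge3$ and $\epsilon_0\in[\epsilon_{\rm gs},\epsilon_{\rm th})$ there is $c>0$ such that a typical minimum of energy $\epsilon_0$, in the sense of the Theorem, has at least $e^{cN}$ barriers with energy below $\epsilon_{\rm th}-c$.*

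The proof does not compute a second moment. We plant an approximate stationary point and show that planting changes the law of the landscape by a negligible relative entropy per spin. This relative entropy is bounded by an explicit function of one overlap. The sign of that function follows, for all parameters at once, from a comparison between binomial and logarithmic distributions. The connecting path runs through lower-dimensional spheres, on each of which the energy has a single minimum.

Several tools are borrowed:

- Transferring results from a planted model by concentration is standard [13], and a related truncation appears in [6].
- Overlaps are localized by Eldan's method, in the form given in [14].
- The use of many replicas around a common center is due to Subag [15].
- The sign-counting in Sec. C is inspired by the convexity criterion for one-step symmetry breaking [16].
- Uniqueness of the minimum on the small spheres is the theorem of [17].

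In conclusion, formula (1) is exact below the threshold, and in the region $\theta Z_0<Z$ it counts saddles that can be reached from the minimum without exceeding their own energy. We do not claim that our paths are gradient lines, and we do not identify the minimum on the far side of a barrier. Energies above the threshold and the rare saddles of [8] are also not treated.

# Supplemental Material

Section A contains the annealed bound. Sections B and C show that planting is harmless. Sections D and E describe the landscape around a planted point. Section F proves the Theorem and the Corollary. Auxiliary symbols are local to each section, and "w.h.p." means with probability tending to one.

## A. Conditioned landscape and Kac–Rice bound

We work with $H$, so that minima become maxima, and put $E=-\sqrt2\epsilon$, $E_0=-\sqrt2\epsilon_0$. Until Sec. F.4, the point $\sigma^0$ is fixed and $\mathbb P$ is the law conditioned on $\sigma^0$ being stationary with value $E_0$. For $w\perp\sigma^0$,
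$$H(s\sigma^0+w)=E_0s^p+\sum_{k=2}^p\tbinom pk^{1/2}s^{p-k}H_k(w),\qquad H_k(w)=\langle J_k,w^{\otimes k}\rangle,\tag{3}$$
where $J=(J_2,\dots,J_p)$ has independent $N(0,1/N)$ entries.

The seminorm $\|J\|_*=\max_k\sup_{|w|\le1}|H_k(w)|$ is at most the Euclidean norm $|J|$, and it controls all derivatives of the $H_k$ on the unit ball. Under any Gaussian law with bounded mean and covariance at most $1/N$, it has bounded moments and is w.h.p. bounded, by the usual net argument. This gives the uniform integrability used below.

Let $S$ be the unit sphere of $(\sigma^0)^\perp$, with uniform probability measure $dy$. Set
$$\sigma(y)=q\sigma^0+\sqrt r\,y,\qquad \gamma_k=\tbinom pk^{1/2}q^{p-k}r^{k/2},\qquad f=\sum_k\gamma_kH_k,$$
and let $g(y)$ be the gradient of $f$ on $S$. The covariance of $f$ is $\xi(y\cdot y')/N$, where
$$\xi(t)=\sum_k\gamma_k^2t^k=(q^2+rt)^p-q^{2p}-prPt .$$
We write $\xi'_t,\xi''_t$ for its derivatives at $t$, and $\xi'=pr(1-P)$, $\xi''=p(p-1)r^2$ for their values at $1$. Note that $\xi'<\xi''$.

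By homogeneity, for $q\ne0$ the point $\sigma(y)$ is stationary with value $E$ if and only if $g(y)=0$ and the numbers $h_k=H_k(y)$ satisfy
$$\sum_k\gamma_kh_k=E-E_0q^p,\qquad \sum_kk\gamma_kh_k=R:=prE=u\sqrt{\xi''}.\tag{4}$$
From now on, $h$ is the shortest solution of (4). It has the form $h_k=(c_0+c_1k)\gamma_k$. Inverting the $2\times2$ Gram matrix, whose entries are $\xi(1)$, $\xi'$ and $\xi'+\xi''$, gives $|h|^2=2\mathcal Q$. Hence
$$\Sigma=\tfrac12+\tfrac12\log(\xi''/\xi')+\Omega(u)-\tfrac12|h|^2,\tag{5}$$
where $\Omega(u)=Z^2/2-\log Z$ is the logarithmic potential of the semicircle law on $[-2,2]$.

Let $\mathbb P^{\epsilon,q}$ be $\mathbb P$ conditioned on $\sigma(y)$ being stationary with value $E$. For any rotation-invariant property $\mathcal P$ of a stationary point, the Kac–Rice formula and Cauchy–Schwarz give
$$\mathbb E\,\#\{\text{stationary points in }W\text{ with }\mathcal P\}\le e^{o(N)}\sup_W e^{N\Sigma}\,\mathbb P^{\epsilon,q}(\mathcal P)^{1/2}.\tag{6}$$
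Indeed, up to $e^{o(N)}$, the three factors are as follows.

- The phase space contributes $(2\pi er/N)^{N/2}$.
- The density of the gradient and the value contributes $(2\pi p(1-P)/N)^{-N/2}e^{-N|h|^2/2}$. This is uniform near $q=0$, because $\gamma$ and $\partial_q\gamma$ remain linearly independent there.
- The determinant has $L^2$ norm at most $(p(p-1))^{N/2}e^{N\Omega(u)}$.

For the last point, the Hessian divided by $\sqrt{p(p-1)}$ is $\mathrm{GOE}-u$, bordered by one Gaussian row of typical norm $O(1)$. Bound its log-determinant by $\sum_i\log\max(|\lambda_i|,\delta)$, with $\delta<u-2$. This sum has mean $N\Omega(u)+o(N)$ by interlacing, and it is an $O(1)$-Lipschitz function of standard Gaussians.

In Secs. B–E we fix $q\ne0$ and $\epsilon<\epsilon_{\rm th}$.

## B. Replicated action of the planted model

For $\lambda>0$, define
$$\ell(y,J)=(1+\lambda\xi')^{\frac{N-2}2}\exp N\Big[\sum_kh_kH_k(y)-\frac{|h|^2}2-\frac\lambda2|g(y)|^2\Big],\qquad \mathcal Z=\int\ell\,dy .$$
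Since $g(y)$ is independent of the $H_k(y)$, we have $\mathbb E\ell=1$. The planted law $\mathbb P_\lambda$ of $(y,J)$ has density $\ell$ with respect to $dy\,d\mathbb P$.

For $0\le t<1$, put
$$\Xi=\xi'+\frac1\lambda,\qquad \tau=\frac{\xi'_t}\Xi,\qquad A=\frac{\Xi-\xi'_t}{1-t},\qquad K(t)=\sum_kh_k^2t^k,\qquad m(t)=\sum_k\gamma_kh_kt^k,$$
$$\mathcal F_\lambda(t,\beta)=t-\tau+\log\frac{1-t}{1-\tau}+K(t)+2\beta m'(t)+\beta^2(A+\xi''_t).\tag{7}$$
Let $F_\lambda(t)$ be the minimum over $\beta$, attained at $\beta_t=-m'(t)/(A+\xi_t'')$. Call $t$ *admissible* if $A\beta_t^2\le t\tau$.

**Proposition 1.** $\displaystyle\limsup_{N\to\infty}N^{-1}\mathbb E_\lambda\log\mathcal Z\le\tfrac12\sup_{t\ \rm admissible}F_\lambda(t)$.

The proof occupies the rest of this section. We work along a subsequence that realizes the upper limit. Constants may depend on $\lambda$.

### 1. Localization of the overlaps

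Let $v=-\lambda g(y)$, and define the family of tensors
$$T(y,v)_k=h_ky^{\otimes k}+\gamma_k\,\partial_s(y+sv)^{\otimes k}\big|_{s=0}.$$
Then $\nabla_J\log\ell=NT(y,v)$. For arbitrary arguments, with $Q=y\cdot y'$,
$$\langle T(y,v),T(y',v')\rangle=K(Q)+m'(Q)(y\cdot v'+y'\cdot v)+\xi''_Q\,(y\cdot v')(y'\cdot v)+\xi'_Q\,v\cdot v'.\tag{8}$$
When $Q=t$, $y\cdot v'=y'\cdot v=\beta$ and $v\cdot v'=d$, we denote the right side by $\mathcal C(t,\beta,d)$.

Put $\mathbf u=(y,v)$, and observe $Y=\sqrt s\,\mathbf u+G$ in addition to $J$, where $G$ is a standard Gaussian vector. We use the identity [14, Eq. (2.25)]
$$\partial_s\mathbb E_\lambda\operatorname{tr}\operatorname{Cov}(\mathbf u|J,Y)=-\mathbb E_\lambda\|\operatorname{Cov}(\mathbf u|J,Y)\|_F^2 .$$
It provides $s\le\sqrt N$ for which the right side is $O(N^{-1/2})$. Fix this $s$, and set
$$\tilde\ell=\ell\,e^{\sqrt s\,Y\cdot\mathbf u-s|\mathbf u|^2/2},\qquad\tilde{\mathcal Z}=\int\tilde\ell\,dy .$$
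Since $\mathbb E_\lambda[\mathcal Z/\tilde{\mathcal Z}]=1$, Jensen's inequality gives $\mathbb E_\lambda\log\mathcal Z\le\mathbb E_\lambda\log\tilde{\mathcal Z}$.

Let $y_1,y_2,\dots$ be independent samples from the posterior given $(J,Y)$, with associated $v_i,T_i,\ell_i,\tilde\ell_i$. Each $(y_i,J,Y)$ has the planted law. The joint density of $n$ replicas and $(J,Y)$ is $\tilde{\mathcal Z}^{1-n}\prod_i\tilde\ell_i$, where the reference law of $Y$ is standard Gaussian.

We have $y_i\cdot v_i=0$ and $|v_i|^2\to\lambda-1/\Xi$. By the covariance bound, scalar products between distinct replicas differ by $o(1)$, in probability, from those of the posterior means. Along a further subsequence, therefore,
$$(y_i\cdot y_j,\ y_i\cdot v_j,\ v_i\cdot v_j)\longrightarrow\mathbf q=(t,\beta,d)$$
jointly in law, with the same random triple for all $i\ne j$. It satisfies $0\le t\le1$, $0\le d\le\lambda$ and $\beta^2\le td$.

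### 2. Saddle point equations

For the tensors $U$ used below, which are polynomials in $(y_i,v_i)_{i\le n}$, Gaussian integration by parts gives
$$\mathbb E_\lambda\langle J,U\rangle=\mathbb E_\lambda\Big[\sum_{i\le n}\langle T_i,U\rangle-(n-1)\langle T_{n+1},U\rangle+\frac{\operatorname{div}_JU}{N}\Big]+o(1).\tag{9}$$
The error comes from differentiating $\tilde\ell_i/\ell_i$. It consists of terms $N^{-1}\sqrt s\,(Y-\sqrt s\,\mathbf u_i)\cdot\partial_U\mathbf u_i$, which are $O(\sqrt{s/N})$.

We may insert in (9) a smooth, compactly supported function of the overlaps of two further replicas. Its derivative contributes $O(1/N)$, and the additional terms $\langle T_j,U\rangle$ cancel in the limit. The identities derived next therefore hold almost surely, and not only on average.

Put $\Gamma=m'(t)+\beta\xi''_t$. For $e\perp y_1$, take $n=2$ and $U=T(y_1,e)-T(y_1,0)$. Then $\langle J,U\rangle=-v_1\cdot e/\lambda$ and $\langle T_1,U\rangle=\xi'\,v_1\cdot e$. In the limit,
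$$\langle T_2-T_3,U\rangle=\Gamma\,e\cdot(y_2-y_3)+\xi'_t\,e\cdot(v_2-v_3).$$
We make two choices of $e$.

- If $e$ is the projection of $y_2$ on $y_1^\perp$, the two scalar products tend to $1-t$ and $-\beta$, and the divergence vanishes.
- If $e$ is the projection of $v_2$, they tend to $-\beta$ and $\lambda-1/\Xi-d$, and $N^{-1}\operatorname{div}U\to-\lambda\xi'_t$.

This gives
$$(\Xi-\xi'_t)\beta+(1-t)\Gamma=0,\qquad(\Xi-\xi'_t)d=\tau+\beta\Gamma.\tag{10}$$

Keep the first choice of $e$. As a vector field in $y_1$, it has divergence $-(N-2)\,y_1\cdot y_2$. Integration by parts on $S$ shows that $N^{-1}\partial_e\log\ell_1$ and $y_1\cdot y_2$ have the same limiting average, also against the test functions above.

Up to a constant, $N^{-1}\log\ell=\min_{v\perp y}[\langle J,T(y,v)\rangle+|v|^2/2\lambda]$. Hence $N^{-1}\partial_e\log\ell_1=\langle J,U\rangle$, where $U$ is now the derivative of $T(y_1,v_1)$ under the rotation $\dot y_1=e$, $\dot v_1=-(e\cdot v_1)y_1$.

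Rotations preserve norms, so $\langle T_1,U\rangle=0$. The part of $U$ that is linear in $v_1$ has zero or two factors orthogonal to $y_1$, while $v_1$ depends only on the components of $J$ with exactly one such factor. So $\operatorname{div}U=0$. By (8), $\langle T_2-T_3,U\rangle\to(1-t)\partial_t\mathcal C-\beta\Gamma$. Thus
$$t=(1-t)\partial_t\mathcal C-\beta\Gamma.\tag{11}$$

At $t=1$, (10) would give $\beta=0$, contradicting (11). The support of $\mathbf q$ is therefore a compact subset of $\{t<1\}$. On it, (10) reads
$$\Gamma=-A\beta,\qquad(1-t)d=\tau/A-\beta^2.\tag{12}$$
The first equation says that $\beta=\beta_t$. The second, together with $\beta^2\le td$, says that $t$ is admissible.

Set $\Lambda=t+K(t)+2\beta m'(t)+\beta^2(A+\xi_t'')$. By (11) and (12), for any number $D$,
$$\mathcal C(\mathbf q)+\nabla\mathcal C(\mathbf q)\cdot\big((1,0,D)-\mathbf q\big)=\Lambda+D\xi'_t.\tag{13}$$

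### 3. Derivation of the action

Let $(\hat y,\hat v)$ be the barycenter of $n$ replicas. Its overlaps with itself and with each of them tend to
$$\mathbf q_n=(t_n,\beta_n,d_n)=\mathbf q+n^{-1}\big((1,0,\lambda-1/\Xi)-\mathbf q\big).$$
Equations (9) and (13) give
$$\lim_N\mathbb E_\lambda\langle J,T(\hat y,\hat v)\rangle=\mathbb E\big[n\mathcal C(\mathbf q_n)-(n-1)\mathcal C(\mathbf q)-\lambda\xi'_{t_n}\big]=\mathbb E[\Lambda-\tau]+O(1/n).\tag{14}$$

Now fix a point $\mathbf q$ of the support. Let $\mathcal E_{\mathbf q}$ be the set of $(y_1,\dots,y_n,w)$ for which $y_i\cdot y_j$ (for $i\ne j$), $y_i\cdot w$ and $|w|^2$ are within $Cn^{-2}$ of $t$, $\beta_n$ and $d_n$. For a fixed element of this set we estimate
$$I=\mathbb E\Big[e^{-nN\langle J,T(\hat y,w)\rangle}\prod_i\ell_i\Big].$$
Let $\mathsf G$ be the linear map $J\mapsto(g(y_i))_i$. For any vectors $w_i\perp y_i$, Gaussian integration gives
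$$I\le\frac{(1+\lambda\xi')^{nN/2}e^{-nN|h|^2/2}}{\det(1+\lambda\mathsf G\mathsf G^T)^{1/2}}\exp\frac N2\Big[\Big|\sum_iT(y_i,w_i)-nT(\hat y,w)\Big|^2+\sum_i\frac{|w_i|^2}\lambda\Big],$$
because the exact exponent is the minimum of the bracket over the $w_i$.

In each direction orthogonal to all the $y_i$, the matrix $\mathsf G\mathsf G^T$ acts as $(\xi'_{y_i\cdot y_j})_{ij}$. The determinant is therefore at least $(1+\lambda(\xi'-\xi'_t))^{nN}e^{-O(N)}$.

Choose
$$w_i=w-\frac{w\cdot y_i}{1-\hat y\cdot y_i}(y_i-\hat y).$$
Errors $O(n^{-2})$ in the overlaps change the bracket by $O(1)$, so we may compute with their exact values. Then $w$ is the barycenter of the $w_i$. By (12),
$$D:=|w_i|^2=d+\frac{\beta^2}{1-t}+O(1/n)=\frac{\tau}{\Xi-\xi'_t}+O(1/n).$$
With $\mathbf q^*=(1,0,D)$, the squared norm in the bracket equals
$$n\,\mathcal C(\mathbf q^*)+n(n-1)\,\mathcal C\Big(\mathbf q_n-\frac{\mathbf q^*-\mathbf q_n}{n-1}\Big)-n^2\mathcal C(\mathbf q_n)=n\big[|h|^2+(\xi'-\xi'_t)D-\Lambda\big]+O(1),$$
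by Taylor expansion and (13). It follows that
$$N^{-1}\log I\le\tfrac n2\,[\tau-\Lambda-\log(1-\tau)]+O(1).$$

The Gram matrix of $n$ uniform points of $S$ has density $e^{o(N)}\det^{(N-n-2)/2}$. The tuples allowed by $\mathcal E_{\mathbf q}$ thus have measure at most $(1-t)^{nN/2}e^{O(N\log n)}$. Let $w$ range over an $n^{-2}$-net of the ball of radius $\sqrt\lambda$, with $e^{O(N\log n)}$ points. Then
$$\mathbb E_\lambda\sum_w1_{\mathcal E_{\mathbf q}}\,\tilde{\mathcal Z}^{n-1}e^{-nN\langle J,T(\hat y,w)\rangle}\prod_i\frac{\ell_i}{\tilde\ell_i}\le\exp N\Big[\frac n2\Big(\tau-\Lambda+\log\frac{1-t}{1-\tau}\Big)+O(\log n)\Big].$$

Apply Markov's inequality for each $\mathbf q$ in a finite $n^{-2}$-net of the support. W.h.p., the replicas and the net point $w$ nearest to $\hat v$ belong to one of these sets $\mathcal E_{\mathbf q}$, and $\log(\tilde\ell_i/\ell_i)=o(N)$. For that $\mathbf q$,
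$$\frac{n-1}{nN}\log\tilde{\mathcal Z}\le\langle J,T(\hat y,\hat v)\rangle+\frac12\Big(\tau-\Lambda+\log\frac{1-t}{1-\tau}\Big)+O\Big(\frac{\log n}n\Big).$$
Take expectations and use (14). Letting $N\to\infty$ and then $n\to\infty$, we obtain the bound $\frac12\mathbb E[\Lambda-\tau+\log\frac{1-t}{1-\tau}]=\frac12\mathbb EF_\lambda(t)$. ∎

## C. Sign of the action and equivalence to the annealed complexity

**Proposition 2.** *If $\Sigma\ge0$, then $\limsup_{\lambda\to\infty}\sup_{t\ \rm admissible}F_\lambda(t)\le0$.*

### 1. Comparison with the logarithmic distribution

Let $L(\kappa)=-\kappa-\log(1-\kappa)=\sum_{k\ge2}\kappa^k/k$.

**Lemma 3.** *Let $0<\kappa<1$ and $e_k=(a+bk)\gamma_k$. Suppose that*
$$\sum_ke_k^2\le L(\kappa),\qquad\sum_kk\gamma_ke_k\ge\kappa\sqrt{\xi'/(1-\kappa)}.$$
*Then $\sum_ke_k^2t^k\le L(\kappa t)$ for all $t\in[0,1]$.*

*Proof.* Scaling $e$ up, we may assume equality in the first hypothesis. Consider the probability distributions $\nu_k=e_k^2/L(\kappa)$ and $\pi_k=\kappa^k/(kL(\kappa))$ on $k\ge2$. Write $2+\mu$ for the mean of $\pi$, so that $\mu>0$. The second hypothesis and Cauchy–Schwarz give
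$$2+\mu\le\frac{(\sum_kk\gamma_ke_k)^2}{\xi'\sum_ke_k^2}\le\sum_{k\in I}k\nu_k,\qquad I=\{2\le k\le p:a+bk>0\}.\tag{15}$$

We use a crossing principle. Suppose that a distribution $\nu$ has mean at least $2+\mu$, and that $C_n=\sum_{k\le n}(\nu_k-\pi_k)$ is nonpositive for $n<n_*$ and nonnegative for $n\ge n_*$. Then
$$\sum_k(\nu_k-\pi_k)t^k=(1-t)\sum_nC_nt^n\le(1-t)t^{n_*}\sum_nC_n\le0 .$$
On $I$, the ratio $\nu_k/\pi_k$ is log-concave. So $I^+=\{k\in I:\nu_k>\pi_k\}$ is an interval.

*Case $2\in I$.* By (15), $I^+$ is nonempty. All the mass outside $I$ lies to the right of $I$; move it to a point of $I^+$. This can only increase $\sum_k\nu_kt^k$, and the mean remains at least $2+\mu$ by (15). Now $\nu-\pi$ is positive exactly on an interval, and the crossing principle applies.

*Case $2\notin I$.* Here $e_k=b(k-k_0)\gamma_k$, with $b>0$ and $k_0\ge2$. Beyond $k_0$, the sequence $C_n$ increases only on $I^+$, and it tends to $0$. It therefore suffices to prove $C_n\le0$ for $2\le n\le k_0$. With $l=n-1$, we show that
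$$\nu(k\le n)\le\frac l{l+\mu}\le\pi(k\le n).\tag{16}$$

Since $\kappa^k/k=\int_0^\kappa s^{k-1}ds$, the law of $k-2$ under $\pi$ is a mixture of geometric laws. A geometric variable of mean $\mu'$ is at least $l$ with probability $(1+1/\mu')^{-l}\le\mu'/(l+\mu')$. Jensen's inequality gives the right half of (16).

For the left half, let $X$ and $V$ be the mean and variance of $\omega_k=\gamma_k^2/\xi(1)$. This is a binomial law conditioned on $k\ge2$, so $X\ge pr$. For $3\le j\le p$,
$$\sum_{k<j}(X-k)\omega_k=\sum_{k\ge j}(k-X)\omega_k\le\sum_{k\ge j}(k-pr)\omega_k=j(1-r)\omega_j\le j\omega_j.\tag{17}$$
Summing over $j$ gives $V\le X$. With $d=X-k_0$, we have $V+Xd>0$, and (15) reads
$$2+\mu\le\frac{(V+Xd)^2}{X(V+d^2)}.$$
This forces $d>0$, since otherwise the right side is at most $1$.

Put $x=X-2$, $\vartheta=1-d/x\in[0,1)$ and $s=\sqrt{V/(V+d^2)}$. Using $V\le X$, we get $\mu(V+d^2)\le xd^2+2dV$. Hence
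$$\mu/x\le1+s^2-2\vartheta s^2\le2(1-\vartheta s).$$
Moreover, $k_0-k\le\vartheta(X-k)$ for $2\le k\le k_0$. So
$$\nu(k\le n)\le\vartheta^2s^2\varphi\le\Big(1-\frac\mu{2x}\Big)^2\varphi,\qquad\varphi=\frac1V\sum_{k\le n}(X-k)^2\omega_k.$$

Let $\alpha=\min(1,l/x)$. If $l<x$, then (17) gives $V\varphi\le x(n+1)\omega_{n+1}\le3xl\,\omega_{n+1}$, while the term $k=n+1$ gives $V(1-\varphi)\ge(x-l)^2\omega_{n+1}$. Thus
$$\varphi\le\frac{3\alpha}{1+\alpha+\alpha^2}\le\frac{27\alpha}{(2+\alpha)^3}.$$
For $\alpha=1$ this bound is trivial. By the arithmetic–geometric mean inequality, $(1-\frac\mu{2x})^2(\frac\mu x+\alpha)\le(2+\alpha)^3/27$. Therefore $\nu(k\le n)\le\alpha/(\alpha+\mu/x)\le l/(l+\mu)$. ∎

### 2. Proof of Proposition 2

For $\zeta>0$ and $0<t<1$, define
$$K_\zeta(t)=\sum_k(h_k-\zeta k\gamma_k)^2t^k,\qquad\kappa=1-\zeta^2\Xi,\qquad\zeta_t=\sqrt{\frac\tau{tA}},\qquad\rho=1+tA(\zeta^2-\zeta_t^2).$$
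Then $\rho=(1-\tau)(1-\kappa t)/(1-t)$, and expanding (7) gives
$$\mathcal F_\lambda(t,-\zeta t)=K_\zeta(t)-L(\kappa t)+\rho-1-\log\rho.\tag{18}$$
Admissibility means that $|\beta_t|\le t\zeta_t$.

First take $\lambda=\infty$, so that $\Xi=\xi'$. Put $z=Z/\sqrt{\xi''}$, so that $R=1/z+z\xi''$. The function $\zeta\mapsto L(\kappa)-K_\zeta(1)$ has derivative $2(R-1/\zeta-\zeta\xi'')$, and by (5) it equals $2\Sigma$ at $z$. Hence
$$L(\kappa)-K_\zeta(1)\ge2\Sigma\ge0\qquad(0<\zeta\le1/\sqrt{\xi''}).\tag{19}$$
If also $\zeta\ge z$, then $\sum_kk\gamma_k(h_k-\zeta k\gamma_k)=R-\zeta(\xi'+\xi'')\ge\kappa/\zeta$. Lemma 3 then gives
$$K_\zeta(t)\le L(\kappa t)\qquad(z\le\zeta\le1/\sqrt{\xi''}).\tag{20}$$

Next, $t/\xi'_t$ is strictly convex. Indeed, it is proportional to $1/\sum_{i=0}^{p-2}x^i$, with $x=1+rt/q^2\ge1$. Under the weights $x^i$ we have $\langle i\rangle\ge(p-2)/2$, so $\langle i(i-1)\rangle\le(p-3)\langle i\rangle<2\langle i\rangle^2$, which is the convexity condition. Comparing the slope of the chord over $[t,1]$ with the derivatives at $1$ and at $t$, we obtain
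$$\zeta_t^2\le1/\xi'',\qquad A^2\zeta_t^2\le\xi''_t.\tag{21}$$

If $\zeta_t\ge z$, take $\zeta=\zeta_t$ in (18). Then $\rho=1$, and (20) gives $F_\infty(t)\le0$.

If $\zeta_t<z$ and $t$ is admissible, take $\zeta=z$. Since (7) is quadratic in $\beta$,
$$F_\infty(t)\le\mathcal F_\infty(t,-zt)-t^2(A+\xi''_t)(z-\zeta_t)^2.$$
Here $\rho>1$. Using $Az^2\le\xi''z^2\le1$ and (21),
$$\rho-1-\log\rho\le\tfrac12(\rho-1)^2\le t^2A^2(z^2+\zeta_t^2)(z-\zeta_t)^2\le t^2(A+\xi_t'')(z-\zeta_t)^2.$$
So (18) and (20) again give $F_\infty(t)\le0$. Also, $F_\infty(0)=0$.

Finally, let $\lambda\to\infty$ along a convergent sequence of admissible values of $t$. If the limit is less than $1$, the claim follows by continuity. If it is $1$, use (18) with $\zeta=\zeta_t$. This number is at most its value for $\lambda=\infty$, so by (21) we may assume that it converges in $[0,1/\sqrt{\xi''}]$. If its limit is positive, (19) applies. If its limit is zero, (18) tends to $-\infty$. ∎

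## D. Statistics of the conditioned Hessian

In Secs. D and E we write $n=p-1$ and $\sigma=\sigma(y)$. Let $\mathbb P_y$ be $\mathbb P$ conditioned on $g(y)=0$ and on $H_k(y)=h_k$ for all $k$.

On the plane $\Pi=\operatorname{span}(\sigma^0,\sigma)$ we use the coordinates $a=x\cdot\sigma$ and $b=x\cdot\sigma^0/q$. Thus $\sigma=(1,1)$ and $\sigma^0=(q,1/q)$. Put
$$\mu=\frac{q^2}r,\qquad\nu=\frac P{1-P},\qquad\chi=\frac{n\nu}\mu=\frac{q^{n-1}}\theta\in(0,1),$$
$$\alpha^2=1-|x|^2=1-a^2-\mu(b-a)^2,\qquad D=1-a^{2n}-\nu(b^n-a^n)^2 .$$
Here $1-D$ is the squared norm of the projection of $x^{\otimes n}$ on the span of $\sigma^{\otimes n}$ and $(\sigma^0)^{\otimes n}$.

Expand $H(x+w)$ in powers of $w\in\Pi^\perp$. Terms of different degrees are independent. The conditioning fixes the term of degree zero, forces the term of degree one to vanish at $\sigma$ and $\sigma^0$, and leaves the others unchanged. Therefore
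$$N\operatorname{Cov}\big(H(x+w),H(x+w')\big)=(|x|^2+w\cdot w')^p-|x|^{2p}-p(1-D)\,w\cdot w'.\tag{22}$$

Define $B$ by $u_0=B\theta+(u-B)/\theta$, and let $\hat H=\sqrt{p/n}\,H$. On $\Pi$,
$$\hat H=BM_1+(u-B)M_2,\tag{23}$$
$$M_1=a^p+\frac\mu n\,(b^p-pba^n+na^p),\qquad M_2=a^p+\nu\,(nb^p-pab^n+a^p).$$
To see this, insert $h_k=(c_0+c_1k)\gamma_k$ in (3). The result is a combination of $a^p$, $a^nb$, $ab^n$ and $b^p$. These monomials span the covariances of the unconditioned field with its gradient in $\Pi$ at $\sigma$ and $\sigma^0$, so such a combination is determined by those two gradients. On the unit circle, $M_1$ and $M_2$ are stationary at both points. Their values are $1,1$ at $\sigma$ and $\theta,1/\theta$ at $\sigma^0$. This proves (23).

It follows that the Hessian of $H$ at $\sigma$, divided by $\sqrt{pn}$, is
$$\begin{pmatrix}\mathrm{GOE}-u&\mathbf w\\ \mathbf w^T&-(1-\chi)(u-B)\end{pmatrix}.$$
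The corner entry is $\partial_b^2\hat H/(p\mu)-u$. The vector $\mathbf w$ comes from the term of degree one, whose covariance before conditioning is $p(x\cdot x')^n/N$ per coordinate. It is independent of the GOE block and has independent $N(0,(1-\chi)/N)$ entries, in agreement with [1].

Since $u>2$, the large block is w.h.p. negative definite with bounded inverse. The normalized trace of $(u-\mathrm{GOE})^{-1}$ tends to $Z$, so the Schur complement tends to
$$(1-\chi)(B-u+Z)=(1-\chi)(B-1/Z).$$
If $B\ne1/Z$, the Hessian therefore has w.h.p. a bounded inverse. It has one positive eigenvalue if $B>1/Z$, and none if $B<1/Z$.

For $q>0$ we have $\theta>1$. So $u_0$ is increasing in $B$, and it equals $\theta/Z+Z/\theta$ at $B=1/Z$. Hence
$$\operatorname{sign}(B-1/Z)=\operatorname{sign}(Z-\theta Z_0).\tag{24}$$

## E. A path from the saddle to the minimum

**Proposition 4.** *Let $q>0$ and $B>1/Z$. For every $\varrho>0$ there is $c>0$ such that, w.h.p. under $\mathbb P_y$, some point within distance $\varrho$ of $\sigma$ is joined to $\sigma^0$ by a path on which $H\ge E+c$.*

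We use [17, Theorem 1.1]: a centered Gaussian field on the sphere with covariance $\tilde\xi(v\cdot v')/N$, where $\tilde\xi$ is a nonlinear polynomial with nonnegative coefficients, $\tilde\xi(0)=0$ and $\tilde\xi''(1)<\tilde\xi'(1)$, has w.h.p. exactly two stationary points, and its maximum tends to $\sqrt{\tilde\xi'(1)}$ in probability.

### 1. Choice of the curve

Consider the rays of $\Pi$ between $\sigma$ and $\sigma^0$, on which $1\le b/a\le q^{-2}$. On each ray, $D=1-k|x|^{2n}$ for some $k\in[0,1]$. Hence $n\alpha^2-Z^2D$ is strictly decreasing in $|x|\in[0,1]$, positive at $0$ and nonpositive at $1$. Its zeros form a continuous curve from $\sigma$ to $\sigma^0$:
$$n\alpha^2=Z^2D.\tag{25}$$

On this curve, $a\ge q$. Indeed, each ray meets the line $a=q$ at a point with $x\cdot\sigma^0=q^2+rt$, for some $t\in[0,1]$. There $\alpha^2=r(1-t^2)$ and $D=(1-P)(1-\tau^2)$, with $\tau=\xi'_t/\xi'$. Since $\xi'(1-\tau)\le\xi''(1-t)$ and $\tau\le t$, we have $n\alpha^2\ge D$ at that point.

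Take $x$ on the curve with $\alpha>0$, and consider the sphere $S_x=\{x+\alpha v:v\in\Pi^\perp,\ |v|=1\}$. By (22), the field on $S_x$ has $\tilde\xi'(1)=p\alpha^2D$ and $\tilde\xi''(1)=pn\alpha^4=Z^2\tilde\xi'(1)$. So $\hat H$ has w.h.p. a single local maximum on $S_x$. By (23) and (25), its value tends to
$$\mathcal V(x)=\hat H(x)+p\alpha^2/Z=u+\mathcal L+(B-1/Z)(M_1-M_2),$$
where
$$\mathcal L=\frac1Z\Big(M_1+\frac p2\alpha^2-1\Big)+Z\Big(M_2+\frac p{2n}D-1\Big).$$

### 2. The energy along the curve

We show that $\mathcal V>u$ on the curve, except at $\sigma$.

First, $M_1=M_2$ when $b=a$. For $1\le b/a\le q^{-2}$, the arithmetic–geometric mean inequality gives
$$\partial_b(M_1-M_2)=p\mu\Big[\frac{b^n-a^n}n-\chi b^{n-1}(b-a)\Big]\ge p\mu(b-a)b^{n-1}(q^{n-1}-\chi)\ge0.$$
Thus $M_1\ge M_2$ on the curve.

Second, both partial derivatives of $\mathcal L$ factorize:
$$\partial_b\mathcal L=p\mu\Big[\frac{b^n-a^n}n-(b-a)\Big]\Big(\frac1Z-Z\chi b^{n-1}\Big),$$
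$$\partial_a\mathcal L=-p(1-a^{n-1})\Big[\frac{a-\mu(b-a)}Z-Z\big(a^n-\nu(b^n-a^n)\big)\Big].$$
For $b\le1/q$, the last factor of $\partial_b\mathcal L$ is positive.

Fix $a\in[q,1)$, and let $b(a)>a$ solve $\sum_{i<n}a^ib^{n-1-i}=n$. Then $a\,b(a)<1$, so $b(a)<1/q$ and $b(a)/a<q^{-2}$. The minimum of $\mathcal L(a,\cdot)$ on $[a,1/q]$ is attained at $b(a)$. At this point $b^n-a^n=n(b-a)$, and the bracket in $\partial_a\mathcal L$, divided by $b-a$, equals
$$\int_{b/a}^{q^{-2}}\Big[\frac1{Z(s-1)^2}-\frac{Zn^2s^{n-1}}{(s^n-1)^2}\Big]ds .$$
This is positive, because $s^n-1\ge ns^{(n-1)/2}(s-1)$ and $Z<1$. So $\mathcal L(a,b(a))$ is strictly decreasing in $a$, and it tends to $\mathcal L(1,1)=0$ as $a\to1$. Hence $\mathcal L>0$ on the curve, except at $\sigma$.

### 3. Construction of the path

Choose $x_1\ne\sigma$ on the curve, so close to $\sigma$ that all of $S_{x_1}$ lies within distance $\varrho$ of $\sigma$. Between $x_1$ and $\sigma^0$ we have $\mathcal V\ge u+3c$ for some $c>0$.

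Choose points $x_1,\dots,x_M=\sigma^0$ along this arc, with $M$ independent of $N$, so finely spaced that moving $x$ from $x_i$ to $x_{i+1}$ at fixed $v$ w.h.p. changes $\hat H(x+\alpha v)$ by less than $c$. W.h.p., each $S_{x_i}$ carries a single local maximum, of value above $u+2c$. Every open superlevel set in $S_{x_i}$ is then path connected, since each of its components contains a local maximum.

Start from the maximum on $S_{x_1}$. Move at fixed $v$ to $S_{x_2}$, go to the maximum there within $\{\hat H>u+c\}$, and repeat. This path ends at $\sigma^0$ and stays in $\{\hat H>u+c\}$. ∎

## F. Proof of the Theorem and of the Corollary

### 1. Stability of the planted point

Fix $(\epsilon,q)$ with $q\ne0$ and $B\ne1/Z$. Let $\mathcal G_y$ be the set of $J$ in the support of $\mathbb P_y$ with the following properties.

- $\|J\|_*\le C$, and the Hessians of $H$ at $\sigma(y)$ and of $f$ at $y$ have inverses of norm at most $C$.
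- The first Hessian has the index found in Sec. D. The second, which is $\sqrt{\xi''}(\mathrm{GOE}-u)$, satisfies $N^{-1}\log|\det|\ge\frac12\log\xi''+\Omega(u)-o(1)$.
- If $q>0$ and $B>1/Z$, the path of Proposition 4 exists, with $\varrho$ small in terms of $C$.

Then $\mathbb P_y(\mathcal G_y)\to1$. Write $\mathcal G_y^\delta$ for the open Euclidean $\delta$-neighborhood of $\mathcal G_y$.

Suppose that $J\in\mathcal G_y^\delta$, with $\delta$ small, and allow $\epsilon_0$ to change by at most $\delta$. The landscape then differs by $O(\delta)$ in $C^3$ from one in $\mathcal G_y$. By the inverse function theorem, it has exactly one stationary point in a ball of fixed radius around $\sigma(y)$. This point is within $O(\delta)$ of $\sigma(y)$ and has the same index. All constants are independent of $N$.

If $q>0$ and $B>1/Z$, this point is a barrier of $\sigma^0$. Indeed, the path of Proposition 4 still lies strictly above its value of $H$, and it remains to join the start of that path to the saddle. Take normal coordinates $(s,w)$ at the saddle, with $s$ along the positive eigenvector. On the cylinder $|s|,|w|\le3\varrho$, the function $H$ is strictly convex in $s$ and strictly concave in $w$. The maximizer $w(s)$ is continuous, $w(0)=0$, and
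$$H(s,w(s))\ge H(s,0)>H(0,0)\qquad(s\ne0).$$
From any point $(s,w)$ with $H(s,w)>H(0,0)$, we can therefore go straight to $(s,w(s))$ and follow this ridge to the saddle.

### 2. The lower bound

Suppose that $\Sigma>0$ at $(\epsilon,q)$. Let $\mathcal Y=\{y:J\in\mathcal G_y^\delta\}$ and $\mathcal Z_\delta=\int_{\mathcal Y}\ell\,dy$.

Given $y$, the law $\mathbb P_\lambda$ differs from $\mathbb P_y$ only in the coordinates $H_k(y)$ and $g(y)$. The two laws can be coupled so that their distance is w.h.p. $O(\lambda^{-1/2})$. For large $\lambda$, we thus have $\mathbb P_\lambda(y\in\mathcal Y)\to1$.

Also, $\mathbb E_\lambda(\log\mathcal Z)_-\le\mathbb E_\lambda\mathcal Z^{-1}=1$. By Propositions 1 and 2 and Markov's inequality, $\mathbb P_\lambda(\mathcal Z\le e^{N\delta^2/8})\ge3/4$ when $\lambda$, and then $N$, are large. Therefore $\mathbb E[\mathcal Z_\delta;\ \mathcal Z\le e^{N\delta^2/8}]\ge1/2$, and so
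$$\mathbb P(\mathcal A)\ge\tfrac14e^{-N\delta^2/8},\qquad\mathcal A=\{\mathcal Z_\delta\ge\tfrac14\}.\tag{26}$$

For $J\in\mathcal A$, take a maximal $\sqrt\delta$-separated subset $y^1,\dots,y^M$ of $\mathcal Y$. On the ball of radius $\sqrt\delta$ around $y^j$, project both $y$ and $g(y)$ on the tangent space at $y^j$. The resulting map has derivative $\operatorname{Hess}f(y^j)+O(\sqrt\delta)$ in operator norm. It is therefore injective, with Jacobian at least $\exp N[\frac12\log\xi''+\Omega(u)-O(\sqrt\delta)]$.

On $\mathcal Y$ we have $\sum_kh_kH_k(y)=|h|^2+O(\delta)$. Change variables and integrate the Gaussian factor of $\ell$. For $\lambda\ge1/\delta$, each ball contributes to $\mathcal Z_\delta$ at most
$$\exp N\Big[\tfrac12\log(\Xi/\xi'')-\tfrac12-\Omega(u)+\tfrac12|h|^2+O(\sqrt\delta)\Big]=e^{-N[\Sigma-O(\sqrt\delta)]}.$$
Hence $M\ge e^{N[\Sigma-O(\sqrt\delta)]}$.

Gaussian concentration gives $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(J,\mathcal A)\ge\delta)\le e^{-N\delta^2/4}$. By (26), $J$ is within $\delta$ of $\mathcal A$ with probability at least $1-4e^{-N\delta^2/8}$. In that case $J\in\mathcal G_{y^j}^{2\delta}$ for $M$ separated points $y^j$. Section F.1 produces $M$ stationary points, which are distinct because $\delta\ll\sqrt\delta$. Their energies and overlaps are within $O(\delta)$ of $(\epsilon,q)$.

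The pairs with $q\ne0$ and $B\ne1/Z$ are dense in $W$. Together with (6), this proves (i) under $\mathbb P$, with an exponentially small probability of failure, uniformly over reference energies near $\epsilon_0$.

### 3. Nature of the typical points

Let $(\epsilon,q)\in\overline W$ be as in (ii) or (iii). Gaussian concentration gives $\mathbb P_y(\mathcal G_y^\delta)\ge1-2e^{-N\delta^2/4}$.

For $(\epsilon',q',\epsilon_0')$ close enough to $(\epsilon,q,\epsilon_0)$, the law $\mathbb P^{\epsilon',q'}$ can be coupled to $\mathbb P_y$ within distance $\delta$, except with exponentially small probability. Indeed, the two laws agree outside the $O(N)$ coordinates given by the $H_k(y)$ and their tangential gradients. On the former, their means are close. On the latter, they are images of the same Gaussian vector under two projections that differ by $O(|q-q'|)$ in operator norm.

By Sec. F.1 and (24), the conditioned point is of the announced type with probability $1-e^{-cN}$. Compactness makes this uniform over $\overline W$. By (6), the expected number of exceptions is at most $e^{N(\Sigma_W-c/3)}$. Comparing with the lower bound, taken with an accuracy much smaller than $c$, proves (ii) and (iii) under $\mathbb P$. The probability of failure is again exponentially small.

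### 4. Average over the reference minimum

Call a stationary point $\sigma^0$ *bad* if it is not a local minimum, or if one of the conclusions fails for it. We have shown that its conditional probability of being bad is at most $e^{-cN}$, uniformly for energies near $\epsilon_0$. (It is a minimum with exponentially high probability because $u_0>2$.)

The function $\Sigma_0$ is strictly increasing and vanishes at $\epsilon_{\rm gs}$ [2]. As in (6), the one-point Kac–Rice formula bounds the expected number of bad points in the energy window by $e^{N[\Sigma_0(\epsilon_0+\eta)-c/2+o(1)]}$.

For $\epsilon\in(\epsilon_{\rm gs},\epsilon_{\rm th})$, the number of stationary points below $\epsilon$ is w.h.p. $e^{N\Sigma_0(\epsilon)+o(N)}$, by [2, Theorem 2.8] and [3, Corollary 2]. The window therefore contains $e^{N\Sigma_0(\epsilon_0+\eta)+o(N)}$ stationary points, and Markov's inequality shows that the bad ones form an exponentially small fraction. If $\epsilon_0=\epsilon_{\rm gs}$ and $\eta$ is small, the expected number of bad points tends to zero. The Theorem follows. ∎

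### 5. Barriers below the threshold

Let $q_c\in(0,1)$ solve $\theta(q_c)=1/Z_0$. We evaluate (5), by continuity, at $q=q_c$ and $\epsilon=\epsilon_{\rm th}$. Put
$$z=1/\sqrt{\xi''},\qquad\kappa=1-\xi'/\xi'',\qquad c_0=\kappa/(z\xi').$$
The vector $h_k=(c_0+zk)\gamma_k$ satisfies $\sum_kk\gamma_kh_k=2\sqrt{\xi''}$ and
$$\sum_k\gamma_kh_k=\sqrt{(p-1)/p}\,\big[2-q^p(\theta+1/\theta)\big].$$
Since $u_0=\theta+1/\theta$, it is the shortest solution of (4). Therefore $2\Sigma=L(\kappa)-c_0^2\,\xi(1)$.

The strictly convex function $t/\xi'_t$ lies above its tangent at $t=1$. This says that $c_0^2\xi'_t<\kappa^2t/(1-\kappa t)$ for $0<t<1$. Integrating gives $c_0^2\,\xi(1)<L(\kappa)$, so $\Sigma>0$.

Now take $q$ slightly above $q_c$, and then $\epsilon$ slightly below $\epsilon_{\rm th}$. At this point $\Sigma>0$ and $\theta Z_0<Z$. Parts (i) and (ii) of the Theorem, applied to a small neighborhood of it, prove the Corollary. ∎

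## References

[1] V. Ros, G. Biroli and C. Cammarota, *Complexity of energy barriers in mean-field glassy systems*, arXiv:1809.05440.

[2] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. 66, 165 (2013).

[3] E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. 45, 3385 (2017), arXiv:1504.02251.

[4] A. Auffinger and J. Gold, *The number of saddles of the spherical p-spin model*, arXiv:2007.09269.

[5] E. Subag and O. Zeitouni, *Concentration of the complexity of spherical pure p-spin models at arbitrary energies*, arXiv:2109.03163.

[6] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[7] A. Cavagna, I. Giardina and G. Parisi, *An investigation of the hidden structure of states in a mean-field spin-glass model*, J. Phys. A 30, 7021 (1997).

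[8] V. Ros, *Distribution of rare saddles in the p-spin energy landscape*, arXiv:1912.04708.

[9] J. Kent-Dobias, *Arrangement of nearby minima and saddles in the mixed spherical energy landscapes*, arXiv:2306.12779.

[10] A. Pacco, A. Rosso and V. Ros, *Triplets of local minima in a high-dimensional random landscape*, arXiv:2410.18010.

[11] V. Ros, G. Biroli and C. Cammarota, *Dynamical instantons and activated processes in mean-field glass models*, arXiv:2006.08399.

[12] A. Pacco, G. Biroli and V. Ros, *Curvature-driven pathways interpolating between stationary points: the case of the pure spherical 3-spin model*, arXiv:2311.18411.

[13] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proc. FOCS (2008).

[14] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, arXiv:2109.00709.

[15] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

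[16] M. Talagrand, *Free energy of the spherical mean field model*, Probab. Theory Relat. Fields 134, 339 (2006).

[17] D. Belius, J. Černý, S. Nakajima and M. Schmidt, *Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field*, J. Stat. Phys. 186, 12 (2022), arXiv:2104.06345.
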